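# Nearly Tight Trade-Offs Between Communication and Execution for Multi-Agent Consensus

Claude

*Autonomous unpublished manuscript*

***Abstract*—Agents can reach consensus by moving along the gradient of their disagreement, by communicating and then moving straight to the solution, or by mixing the two. Li and Egerstedt asked whether mixing helps, and found that in a family of truncated Newton methods it does not. We study all deterministic, fixed-schedule interleavings of fixed-gain gradient steps with communication rounds. Any other move must follow a round, and agents measure relative positions and their own displacement with inverse-polynomial error. Let $\kappa$ be the condition number, and fix $\rho>1$ with $\rho^2$ not an integer. To keep the mean distance travelled within $\rho$ times the initial root-mean-square spread, $\kappa^{1/\lceil\rho^2\rceil}$ rounds suffice on every connected graph and are necessary on grids. For any larger number $k\ll\sqrt\kappa$ of rounds, $\kappa/k$ moves are sufficient and necessary in the same sense. Both laws hold up to polylogarithmic factors. Consequently, mixing can beat both pure strategies by a factor of nearly $\kappa^{1/4}$ in total cost. The distance law also holds, in the worst case over weighted graphs, for memoryless polynomial strategies with exact measurements and free choice of nonnegative gains.**

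## I. Introduction

A team of agents that minimizes a sum of edge potentials can do the work physically, by applying the gradient as a control input, or virtually, by passing messages. Li and Egerstedt [9] assigned a price to each kind of update and asked which strategy is cheapest. For the consensus problem, they compared gradient descent with a family of truncated Newton methods, and the winner was always an extreme: never communicate, or communicate until the solution is known. Their simulations also showed that communication straightens the agents' paths.

A comparison within one family does not show what is possible in general. It also leaves open how much communication is needed to avoid a given amount of motion. On a chain of $N$ agents, pure communication takes about $N$ rounds. One might expect far fewer rounds to be of little use, because no message can then cross the network.

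We show that this expectation is wrong. Normalize the initial spread to $1$, so that moving straight to the centroid costs a mean distance of at most $1$. In the model of Section II, the optimal trade-off on a chain is as follows, up to polylogarithmic factors.

| Mean distance allowed | Rounds needed | Moves at that number of rounds |
|---|---|---|
| $1<\rho<\sqrt2$ | $N$ | $1$ |
| $\sqrt2<\rho<\sqrt3$ | $N^{2/3}$ | $N^{4/3}$ |
| $\sqrt3<\rho<2$ | $N^{1/2}$ | $N^{3/2}$ |
| $\sqrt{Q-1}<\rho<\sqrt Q$, $Q\ge3$ | $N^{2/Q}$ | $N^{2-2/Q}$ |

Earlier work describes the two ends of this trade-off. Smooth, memoryless, time-invariant averaging needs order $N^2$ steps on a chain [12]. The worst-case path length of gradient descent on quadratics is of order $\sqrt{\log\kappa}$ times the straight-line distance [7]. At the other end, polynomial filters and momentum accelerate averaging, down to about $\sqrt\kappa$ rounds [8], [11], [14]. The trade-offs in [2], [14] weigh communication against local computation. Execution differs from local computation because it transports information through the network. Wong and Baillieul [15] studied signalling through the dynamics, and its effect on control cost, for two agents and a bilinear system. We know of no earlier matching bounds between the two ends for networks.

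The paper makes three contributions. First, we give a strategy that attains the trade-off on every connected graph (Theorem IV.1). Second, we prove matching lower bounds on grids, against strategies with arbitrary nonlinear computation, memory and message size (Theorem IV.3). Third, we extend the bound on the number of moves to smooth convex objectives with quadratic growth, and we prove the same distance law in a second, memoryless model (Section V).

## II. Background and Problem Statement

Let $\mathcal G$ be a fixed, connected, undirected graph on $N\ge2$ agents, with Laplacian $L$. As in the analysis of [9], each agent has a scalar state, the objective is $J(x)=\frac12x^\top Lx$, and the gain satisfies $0<\eta\le1/\lambda_{\max}(L)$. Put

$$A=I-\eta L,\qquad \kappa=\frac1{\eta\lambda_2(L)}.$$

The spectrum of $A$ lies in $[0,1]$, and $\eta\deg(i)\le1$ for all $i$. We use the normalized quantities

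$$\langle x,y\rangle=\frac1N\sum_ix_iy_i,\qquad \|x\|=\langle x,x\rangle^{1/2},\qquad \|x\|_1=\frac1N\sum_i|x_i|,$$

so that $\|x\|_1\le\|x\|\le\|x\|_\infty$. The *spread* of $x$ is $\sigma(x)=\min_c\|x-c\mathbb 1\|$. The initial state is $x^0$.

A *strategy* is a finite sequence of the following operations, in an order fixed in advance.

1. **Gradient step.** The state becomes $x^+=Ax$.
2. **Communication update (round).** Each agent $i$ measures $x_i-x_j$ for its neighbors $j$, and its own displacement $x_i-x_i^0$. It then sends arbitrary messages to its neighbors and updates its memory.
3. **Planned move.** Directly after a communication update, the state may become $x^+=x+u$, where $u_i$ is any function of the memory of agent $i$.

The agents are deterministic. They may have identifiers, know $\mathcal G$, and use unlimited memory and computation. Let $n_c$ count the communication updates, and let $n_e$ count the moves, that is, the gradient steps and planned moves. Gradient descent is a strategy with $n_c=0$. The truncated Newton method of [9] is a strategy without gradient steps.

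At *error level* $\delta$, an adversary may change each measurement, and each coordinate of each move, by at most $\delta$. A strategy has *accuracy* $\varepsilon$ and *travel* $\rho$ if, for every $x^0$ with $\sigma(x^0)\le1$ and all such errors,

$$\sigma(x^{\rm final})\le\varepsilon,\qquad \sum_{\text{moves}}\|x^+-x\|_1\le\rho. \tag{1}$$

The sum is the mean distance travelled per agent. Moving straight to the centroid has travel $1$.

The model makes two additions to that of [9]. Agents can measure their own displacement, which is the sum of their own inputs. Measurements also have errors, which rules out detecting exponentially weak signals.

As in [9], every planned move is preceded by a communication update. Some such charge is needed, since agents with memory and free planned moves could write all their messages into tiny displacements. Section V-B treats a model with a different accounting and without the two additions.

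## III. Distributed Fast-Forward Method

The method follows a few chords of the gradient descent trajectory. In each stage, the agents compute where gradient descent would take them much later, and then move straight there. The computation uses the following classical approximation [4], [13].

**Lemma III.1.** *For integers $M,K\ge1$ there is a convex combination $p_{M,K}=\sum_{l=0}^K\pi_lT_l$ of Chebyshev polynomials such that $p_{M,K}(1)=1$ and*

$$|p_{M,K}(z)-z^M|\le4e^{-K^2/(2M)}\qquad(-1\le z\le1).$$

*Proof.* Let $Y$ be a sum of $M$ independent uniform signs. Substituting $z=\cos\phi$ shows that $z^M=\mathbb E\,T_{|Y|}(z)$. Take $p_{M,K}=\mathbb E\,T_{\min(|Y|,K)}$. The error is at most $2\Pr(|Y|>K)$, and Hoeffding's inequality applies. □

Thus about $\sqrt M$ multiplications by $P=A^m$ simulate $Mm$ gradient steps. By messages, one multiplication by $P$ would take $m$ rounds. The agents can instead let the physical system do it. They displace themselves slightly, take $m$ gradient steps, observe the result, and come back.

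This experiment costs little motion if the state already evolves on a time scale much longer than $m$. Each stage creates that condition for the next one. The idea of damping fast modes before extrapolating is familiar from projective integration [5], and the small displacements are a form of the low-cost signalling in [15].

The parameters are positive integers $q,k$ and a large number $Z$. Set

$$\Lambda=\lceil\log Z\rceil,\quad K=k\Lambda^3,\quad M=k^2\Lambda^4,\quad \theta=Z^{-3},$$

$$m_j=\min\{k^{j-1},\lceil\kappa/k^2\rceil\},\qquad S_j=Mm_j. \tag{2}$$

**Algorithm 1 (Fast-Forward Method).** For $j=1,\dots,q$, let $x$ be the state at the start of stage $j$ and let $P=A^{m_j}$.

1. Obtain $w_1=(P-I)x$, and set $w_0=0$.
2. For $l=1,\dots,K-1$, obtain $Pw_l$ and set $w_{l+1}=2Pw_l-w_{l-1}+2w_1$.
3. Move to $x+\sum_l\pi_lw_l$, with $\pi_l$ from Lemma III.1.

Agent $i$ stores the $i$-th coordinate of each vector. The vectors $w_1$ and $Pw_l$ are obtained in one of two ways.

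- If $m_j=1$, then $w_1=-\eta Lx$ comes from relative measurements, and each $Pw_l$ takes one exchange of messages.
- If $m_j>1$, the agents use *probes*. In $\mathrm{probe}(w)$ they move to $x+\theta w$, take $m_j$ gradient steps, and measure their displacement from $x$. The result is $(P-I)x+\theta Pw$. Hence $w_1=\mathrm{probe}(0)$ and $Pw=(\mathrm{probe}(w)-w_1)/\theta$.

In a probe, the information is carried by motion rather than by messages. A stage uses at most $K+1$ communication updates, $K+1$ planned moves and $Km_j$ gradient steps. Without errors, the Chebyshev recurrence gives $w_l=(T_l(P)-I)x$, so the stage ends at $p_{M,K}(P)x$.

## IV. Optimality of the Fast-Forward Method

### A. Cost of the method

**Theorem IV.1.** *There are absolute constants $C_0,C_1$ with the following property. Let $\mathcal G$ be connected, $0<\varepsilon<1$, $Z\ge C_0\kappa/\varepsilon$, $q\le\Lambda$, and $\kappa^{1/(q+1)}\le k\le\lceil\sqrt\kappa\rceil$. At any error level $\delta\le Z^{-10}$, Algorithm 1 has accuracy $\varepsilon$, and for $\sigma(x^0)\le 1$,*

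$$\sum_{\rm moves}\|x^+-x\|\le\sqrt q+\frac{C_1q}\Lambda,\qquad n_c\le2qk\Lambda^3,\qquad n_e\le\frac{18q\kappa\Lambda^3}k.$$

*Proof.* The counts follow from $K+1\le2K$ and $m_j+1\le\kappa/k^2+2\le9\kappa/k^2$. For large $C_0$, each of $K$, $2(m_j+5)$ and $\Lambda^2$ is at most $Z$.

*One stage.* Suppose that stage $j$ starts at $x$ with $\sigma(x)\le2$. A move aimed at $x+v$ lands within $3\delta$ of its target, because it involves two displacement measurements and one actuation. A probe therefore has error at most $(m_j+5)\delta$. So $w_1$ and each product by $P$ are obtained with error at most

$$\zeta=2(m_j+5)\delta/\theta\le Z^{-6}.$$

This also holds when $m_j=1$, since $\eta\deg(i)\le1$.

The errors $e_l$ in the computed $w_l$ satisfy $e_0=0$, $\|e_1\|\le\zeta$, and $e_{l+1}=2Pe_l-e_{l-1}+d_l$ with $\|d_l\|\le4\zeta$. In terms of Chebyshev polynomials of the second kind,

$$e_l=U_{l-1}(P)e_1+\sum_{s=1}^{l-1}U_{l-1-s}(P)d_s.$$

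Since $|U_s|\le s+1$ on $[-1,1]$, we get $\|e_l\|\le2l^2\zeta\le2Z^{-4}$. In particular, the computed $w_l$ have norm at most $5$. By Lemma III.1, the stage ends within

$$2Z^{-4}+3\delta+8e^{-\Lambda^2/2}\le Z^{-3}$$

of $A^{S_j}x$.

*Accuracy.* Let $x^j$ be the state after stage $j$, and let $y^j=A^{S_1+\dots+S_j}x^0$. By induction, $\|x^j-y^j\|\le jZ^{-3}$ and $\sigma(x^j)\le2$. As $k^{q+1}\ge\kappa$, we have $m_q=\lceil\kappa/k^2\rceil$ and $S_q\ge\kappa\Lambda^4$. Hence $\sigma(x^q)\le e^{-\Lambda^4}+qZ^{-3}\le\varepsilon$.

*Length of the probes.* If $m_j>1$, then $j\ge2$ and $m_j\le km_{j-1}$. After $t$ gradient steps of a probe, the state is within

$$qZ^{-3}+5\theta+(m_j+3)\delta\le7qZ^{-3}$$

of $A^ty^{j-1}$. Since $(1-z)z^S\le1/S$ on $[0,1]$, the next gradient step has length at most $1/S_{j-1}+8qZ^{-3}$. The $Km_j\le Z^2$ gradient steps of the stage thus have total length at most

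$$\frac{Kk}M+\frac{8q}Z\le\frac9\Lambda.$$

By the triangle inequality, the planned moves of the stage have total length at most

$$\frac9\Lambda+2K(5\theta+3\delta)+\|x^j-x^{j-1}\|.$$

A stage with $m_j=1$ has a single move. In both cases, stage $j$ has length at most $\|y^j-y^{j-1}\|+O(1/\Lambda)$.

*Length of the chords.* Write $y^{j-1}-y^j=\psi_j(A)x^0$. On $[0,1]$ the functions $\psi_j$ are nonnegative, have sum at most $1$, and vanish at $1$. Therefore $\sum_j\|y^j-y^{j-1}\|^2\le\sigma(x^0)^2\le1$. By Cauchy–Schwarz,

$$\sum_j\|y^j-y^{j-1}\|\le\sqrt q. \tag{3}$$

Summing over the stages completes the proof. □

### B. Lower bounds for all strategies

We first bound how far information can travel. Consider any strategy with travel $\rho\ge1$ at error level $0<\delta\le1$, and put

$$R=n_c+1,\qquad b=\log(16N\rho/\delta),\qquad r(t)=3R+\sqrt{2bRt}. \tag{4}$$

Call a quantity *$r$-local at $i$* if it is a function of the differences $x_j^0-x_i^0$ with $\operatorname{dist}(i,j)\le r$.

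**Lemma IV.2.** *The adversary can choose the measurement errors, leaving all moves exact, so that the following holds on inputs with $\sigma(x^0)\le1$. At any instant at which $t$ gradient steps have been taken, each displacement $x_i-x_i^0$ is within $\delta/2$ of a quantity that is $r(t)$-local at $i$.*

*Proof.* Let $A_0=I$, and let $A_t=p_{t,\lceil\sqrt{2bt}\rceil}(A)$ for $t\ge1$. Then $A_t\mathbb 1=\mathbb 1$, and $A^t-A_t$ has operator norm at most $4e^{-b}$. The entries of $A_t$ vanish between agents more than $\sqrt{2bt}+1$ apart.

Let $t_l$ be the number of gradient steps before communication update $l$. Let $u^l$ be the planned move after that update, or zero if there is none. The true state, and a fictitious state, are

$$x=A^tx^0+\sum_lA^{t-t_l}u^l,\qquad \tilde x=A_tx^0+\sum_lA_{t-t_l}u^l,$$

where the sums run over the moves made so far. The adversary reports all measurements as if the state were $\tilde x$.

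This is admissible, by induction. If the reports so far are admissible, the run can be completed without further errors, so (1) gives $\sum_l\sum_i|u_i^l|\le N\rho$. Bounding the maximum norm by the unnormalized Euclidean norm,

$$\|x-\tilde x\|_\infty\le4e^{-b}(\sqrt N+N\rho)\le\delta/2.$$

So the next report is admissible too.

Put $r_s=3s+\sqrt{2bst_s}$, with $r_0=t_0=0$. We claim that after update $s$, the memory of each agent $i$, and hence $u_i^s$, is $r_s$-local at $i$.

Assume this for all earlier updates. At an instant before update $s$, with $t$ gradient steps taken, $\tilde x_i-x_i^0$ is local at $i$ with radius at most

$$\max_l\Big(r_l+1+\sqrt{2b(t-t_l)}\Big)\le3s-2+\sqrt{2bst}. \tag{5}$$

Here $l<s$ runs over $0$ and the updates already made, and we used $\sqrt{lt_l}+\sqrt{t-t_l}\le\sqrt{(l+1)t}$. A relative measurement adds one to the radius, and a message adds one more. This proves the claim. The lemma follows from (5) with $s\le R$. □

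Now let $\mathcal G$ be the Cartesian product of a path on $n\ge4$ vertices with any connected graph. This includes chains and all grids with a side of length $n$. The position of an agent along the path is its *column*.

**Theorem IV.3.** *On such a graph, consider any strategy with accuracy $\varepsilon$ and travel $\rho\ge1$ at error level $\delta>0$. Let $R$ and $b$ be as in (4).*

*(i) If $\varepsilon,\delta\le1/8$, then $R(R+n_e)\ge cn^2/b$ for an absolute constant $c>0$.*

*(ii) If integers $Q\ge2$ and $\omega\ge8$ satisfy $\varepsilon,\delta\le1/\omega$ and $\rho<\sqrt Q-5Q/\omega$, then*

$$R\ge\frac{\eta\,n^{2/Q}}{(8\omega)^4\rho\,b}.$$

For (ii), we superpose $Q$ patterns on widely separated scales, as in the path length lower bound of [7]. The new point is that every strategy must remove each pattern before it can detect the next.

*Proof.* Let $4\ell$ divide $n'\le n$. Cut the first $n'$ columns into blocks, each made of four quarters of $\ell$ columns. A *pattern* $g$ of scale $\ell$ takes the values $\pm(1,-1,-1,1)$ on the quarters of each block, with an independent uniform sign per block. It is zero beyond column $n'$.

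For an integer $0\le\nu<\ell/2$, the *test vector* $f$ with margin $\nu$ is $g$ with the first $\nu$ and last $\nu$ columns of every quarter set to zero. It has three properties.

First,

$$\|f\|_\infty\le1,\qquad \langle f,\mathbb 1\rangle=0,\qquad \langle g,f\rangle=\Big(1-\frac{2\nu}\ell\Big)\frac{n'}n. \tag{6}$$

Second, put $h(a)=-\sum_{a'<a}(a-a')f(a')$ for each column $a$. On functions of the column, $L$ acts as the path Laplacian, so $Lh=f$. On each block, $f$ is symmetric and sums to zero, so complete blocks contribute nothing to $h$. Thus $\|h\|_\infty\le16\ell^2$, and

$$|\langle x,f\rangle|\le16\ell^2\|Lx\|_1\quad\text{for all }x. \tag{7}$$

Third, let $x^0=\alpha g+z$, where $z$ is independent of $g$, takes finitely many values, and $\sigma(x^0)\le1$ always. Use the adversary of Lemma IV.2. If $X$ is the state at an instant with $r(t)\le\nu$, then

$$\mathbb E\langle X,f\rangle\ge\alpha\langle g,f\rangle-\delta/2. \tag{8}$$

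Indeed, $X_i$ is within $\delta/2$ of $\alpha g_i+z_i+v_i$, where $v_i$ is $\nu$-local at $i$. If $f_i\ne0$, then $g$ is constant within distance $\nu$ of $i$. So $z_i+v_i$ is a function of $z$ alone, and $\mathbb E[(z_i+v_i)f_i]=0$.

*(i)* Take $\ell=\lfloor n/4\rfloor\ge n/7$, $n'=4\ell$, $x^0=g$ and $\nu=\lceil r(n_e)\rceil$. Suppose that $\nu\le\ell/4$. By (6) and (8), the final state satisfies

$$\varepsilon\ge\mathbb E\langle X,f\rangle\ge\frac27-\frac1{16}>\frac18,$$

a contradiction. Hence $n/28<\nu\le4R+\sqrt{2bRn_e}$, which gives (i).

*(ii)* Start from $\ell_1=1$ and $\nu_1=0$. Define

$$\tau_j=\lceil16\omega\rho\ell_j^2/\eta\rceil,\qquad \nu_{j+1}=\lceil r(2\tau_j)\rceil,$$

and let $\ell_{j+1}$ be the least multiple of $4\ell_j$ that is at least $\omega\nu_{j+1}$. Then $\tau_{j+1}\ge2\tau_j$ and $\ell_{j+1}\ge R$.

Put $B=\omega\rho bR/\eta$ and $\beta=(32\omega)^2B$. Since $\nu_{j+1}\ge4\ell_j$,

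$$\ell_{j+1}\le2\omega\nu_{j+1}\le8\omega R+24\omega\sqrt B\,\ell_j.$$

It follows that $\ell_2\le\beta$, and that $\ell_{j+1}\le\sqrt\beta\,\ell_j$ for $j\ge2$. Thus $\ell_Q\le\beta^{Q/2}$.

Suppose that the conclusion fails. Then $\beta<n^{2/Q}/(4\omega)$, so $4\ell_Q\le n/\omega$. Let $n'$ be the largest multiple of $4\ell_Q$ not exceeding $n$, so that $n'/n\ge1-1/\omega$.

Take independent patterns $g^j$ of scales $\ell_j$, with test vectors $f^j$ of margins $\nu_j$, and set

$$x^0=Q^{-1/2}(g^1+\dots+g^Q).$$

Each block of a finer pattern lies inside a quarter of a coarser one. The patterns are therefore orthogonal, and $\sigma(x^0)\le1$.

Let $X^0=x^0$, and let $X^Q$ be the final state. For $1\le j<Q$, define $X^j$ as follows.

- If the strategy has fewer than $2\tau_j$ gradient steps, $X^j$ is the final state.
- Otherwise, choose one of the gradient steps $\tau_j+1,\dots,2\tau_j$ uniformly and independently of $x^0$. Then $X^j$ is the state just before that step.

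These states occur in chronological order. For $j\ge2$, at most $2\tau_{j-1}$ gradient steps precede $X^{j-1}$. By (6) and (8), or by orthogonality when $j=1$,

$$\mathbb E\langle X^{j-1},f^j\rangle\ge Q^{-1/2}-4/\omega.$$

On the other hand, $\mathbb E\langle X^j,f^j\rangle\le1/\omega$. If $X^j$ is the final state, this follows from $\varepsilon\le1/\omega$. Otherwise, a gradient step from $x$ contributes $\eta\|Lx\|_1$ to the travel, so $\mathbb E\|LX^j\|_1\le\rho/(\eta\tau_j)$, and (7) applies. Therefore

$$\rho\ge\sum_{j=1}^Q\mathbb E\|X^{j-1}-X^j\|_1\ge\sum_{j=1}^Q\mathbb E\langle X^{j-1}-X^j,f^j\rangle\ge\sqrt Q-\frac{5Q}\omega,$$

a contradiction. □

### C. The trade-off

From now on, a $D$-dimensional grid is given the gain $\eta=1/(4D)$.

**Theorem IV.4.** *Fix $\rho>1$ with $\rho^2$ not an integer, and let $Q=\lceil\rho^2\rceil$. There are constants $C=C(\rho)$ and $c=c(\rho,D)>0$ such that the following hold.*

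*(a) Let $\mathcal G$ be any connected graph, $0<\varepsilon<1$ and $\delta\le(\varepsilon/(C\kappa))^{10}$. For every integer $k$ with $\kappa^{1/Q}\le k\le\lceil\sqrt\kappa\rceil$, some strategy has accuracy $\varepsilon$, travel $\rho$, and*

$$n_c\le Ck\log^3(2\kappa/\varepsilon),\qquad n_e\le C\,\frac\kappa k\,\log^3(2\kappa/\varepsilon).$$

*For $k=\lceil\sqrt\kappa\rceil$ one may take $n_e=1$.*

*(b) On a $D$-dimensional grid, if $\varepsilon\le c$ and $0<\delta\le c$, every strategy with accuracy $\varepsilon$ and travel $\rho$ satisfies*

$$n_c+1\ge\frac{c\,\kappa^{1/Q}}{\log(N/\delta)},\qquad (n_c+1)(n_c+n_e+1)\ge\frac{c\,\kappa}{\log(N/\delta)}.$$

*Proof.* For (a), apply Theorem IV.1 with $q=Q-1$. Take $Z$ to be a constant multiple of $\kappa/\varepsilon$, large enough that $q\le\Lambda$ and $C_1q/\Lambda\le\rho-\sqrt q$. For $k=\lceil\sqrt\kappa\rceil$, use $q=1$.

For (b), let $n$ be the longest side of the grid. Then $\lambda_2=4\sin^2(\pi/(2n))\ge4/n^2$, so $\kappa\le Dn^2$. The bounds are trivial for $n<4$. Otherwise, apply Theorem IV.3 with a fixed $\omega\ge8$ such that $5Q/\omega<\sqrt Q-\rho$. □

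When $\varepsilon$ and $\delta$ are inverse polynomials in $\kappa$ allowed by both parts, this determines the achievable pairs $(n_c,n_e)$ on grids, up to polylogarithmic factors. The dependence on $\rho$ is a staircase. The exponent of communication is constant between consecutive square roots of integers, and drops at each of them.

## V. Other Objectives and Cost Models

### A. Convex objectives and the total cost

Let $J$ be a convex function on $\mathbb R^{Nd}$ with $(1/\eta)$-Lipschitz gradient, such as a sum of smooth convex edge potentials. A gradient step is now $x^+=x-\eta\nabla J(x)$, and errors have Euclidean length at most $\delta$ per agent. In this subsection, $|\cdot|$ and $\operatorname{dist}$ refer to the unnormalized Euclidean norm. Assume that $J$ has a nonempty set $X^*$ of minimizers, and that for some $\kappa\ge1$,

$$\eta\,(J(x)-J^*)\ge\frac{\operatorname{dist}(x,X^*)^2}{2\kappa}. \tag{9}$$

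For consensus, (9) holds with the earlier $\kappa$.

The next result applies Nesterov's acceleration, in the form of [1], to blocks of gradient steps. This is in the spirit of the accelerated proximal point method [6]. Periodic extrapolation of gradient descent is also studied in [10].

**Theorem V.1.** *Under these assumptions, let $1\le k\le\lceil\sqrt\kappa\rceil$ be an integer, $0<\varepsilon\le1/2$, and $\delta\le c\varepsilon/\kappa$ for a small absolute constant $c$. Some strategy reduces $\operatorname{dist}(x,X^*)$ from at most $\sqrt N$ to at most $\varepsilon\sqrt N$ with*

$$n_c=O\Big(k\log\frac1\varepsilon\Big),\qquad n_e=O\Big(\frac\kappa k\log\frac1\varepsilon\Big),$$

*and mean distance travelled $O(n_e)$.*

*Proof.* Let $m=\lceil16\kappa/k^2\rceil$, and let $\Phi$ denote $m$ exact gradient steps. One step is nonexpansive and does not increase $J$. For every $z$ it satisfies [1, Lemma 2.3]

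$$2\eta(J(y^+)-J(z))\le|y-z|^2-|y^+-z|^2.$$

Summing over $m$ steps gives

$$2\eta m\,(J(\Phi y)-J(z))\le|y-z|^2-|\Phi y-z|^2. \tag{10}$$

Here subscripts index iterates. An epoch starts at $x_0=y_1$. With $a_s=(s+1)/2$, for $s=1,\dots,k$ it performs

$$x_s=\Phi(y_s+e_s),\qquad y_{s+1}=x_s+\frac{a_s-1}{a_{s+1}}(x_s-x_{s-1}).$$

The vector $y_s+e_s$ is the point where block $s$ actually starts. The block ends within $m\delta\sqrt N$ of $x_s$. The move to $y_{s+1}$ needs only displacement measurements, so it takes one communication update, and $|e_s|=O(m\delta\sqrt N)$.

Let $x^*$ be the minimizer nearest to $x_0$. Put $v_0=x_0$, $\mathcal E_0=|x_0-x^*|^2$, and

$$v_s=x_{s-1}+a_s(x_s-x_{s-1}),\qquad \mathcal E_s=2\eta ma_s^2(J(x_s)-J^*)+|v_s-x^*|^2.$$

Take $z=(1-1/a_s)x_{s-1}+x^*/a_s$. Then $a_s(y_s-z)=v_{s-1}-x^*$ and $a_s(x_s-z)=v_s-x^*$. By (10) and convexity,

$$\mathcal E_s\le2\eta m(a_s^2-a_s)(J(x_{s-1})-J^*)+|v_{s-1}-x^*+a_se_s|^2.$$

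Since $a_1=1$ and $a_s^2-a_s\le a_{s-1}^2$, we get $\sqrt{\mathcal E_s}\le\sqrt{\mathcal E_{s-1}}+a_s|e_s|$. By (9) and $ma_k^2\ge4\kappa$,

$$\operatorname{dist}(x_k,X^*)\le\tfrac12\sqrt{\mathcal E_k}\le\tfrac12\operatorname{dist}(x_0,X^*)+O(\kappa\delta\sqrt N).$$

Thus $\lceil\log_2(2/\varepsilon)\rceil$ epochs suffice. Finally, all $x_s$ and $y_s$ are convex combinations of $v_0,\dots,v_k$. The state therefore stays within $O(\sqrt N)$ of $x^*$, and each move contributes $O(1)$ to the mean distance. □

We can now optimize the total cost $c_cn_c+c_en_e$ of [9].

**Corollary V.2.** *Consider consensus on a grid of fixed dimension, with fixed $\varepsilon\le1/8$ and with $\delta=c\varepsilon/\kappa$. Allow travel $C\kappa$, for a sufficiently large constant $C$. If $1\le c_c/c_e\le\kappa$, the least total cost of any strategy is $\sqrt{c_cc_e\kappa}$, up to a factor $O(\log 2\kappa)$.*

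*Proof.* For the upper bound, use Theorem V.1 with $k=\lceil\sqrt{\kappa c_e/c_c}\,\rceil$. For the lower bound, use Theorem IV.3(i), where $b=O(\log2\kappa)$. If $n_c=0$, the cost is $\Omega(c_e\kappa/b)$, and $c_e\kappa\ge\sqrt{c_cc_e\kappa}$. If $n_c\ge1$, then

$$(c_cn_c+c_en_e)^2\ge c_cc_e\,n_c(n_c+n_e)=\Omega(c_cc_e\kappa/b).\qquad□$$

For example, let $c_c/c_e=\sqrt\kappa$. A strategy without gradient steps has $n_e\le n_c$, so it needs $\Omega(\sqrt{\kappa/b})$ rounds. Hence pure execution, pure communication and every truncated Newton method cost $\Omega(c_e\kappa/\log2\kappa)$. The mixed strategy costs $O(c_e\kappa^{3/4})$. The all-or-nothing conclusion of [9] therefore does not extend beyond the family analyzed there.

### B. Memoryless agents with free gains

The lower bound on the *number* of moves relies on the fixed gain. With exact measurements and free time-varying gains, Chebyshev step sizes need only $O(\sqrt\kappa\log(2/\varepsilon))$ steps [16]. We show that the *distance* law survives this change.

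Let $W$ be the Laplacian of a connected weighted graph, with nonzero eigenvalues in $[1/\kappa,1]$, and let $\delta=0$. A *polynomial strategy* is a finite sequence of moves $x^+=p(W)x$, where each $p$ is a real polynomial with $p(0)=1$.

- A move with $p(\lambda)=1-\gamma\lambda$ and any $\gamma\ge0$ needs no communication. We call it *free*.
- Any other move is charged $\deg p$ rounds, which suffice to compute it from relative measurements and messages.

No displacement is measured, and nothing is remembered between moves. The same sequence must satisfy (1) for every such $W$.

**Theorem V.3.** *Let $\rho$ and $Q$ be as in Theorem IV.4. There are $c,C>0$, depending only on $\rho$, such that for $0<\varepsilon\le c$ the least number of rounds of a polynomial strategy with accuracy $\varepsilon$ and travel $\rho$ satisfies*

$$c\,\kappa^{1/Q}\le n_c+1\le C\kappa^{1/Q}\log^3(2\kappa/\varepsilon).$$

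*Proof. Upper bound.* Use the parameters (2), with $q=Q-1$, $k=\lceil\kappa^{1/Q}\rceil$, and $Z$ a large constant multiple of $\kappa/\varepsilon$. Stage $j$ takes $t_j$ free steps of gain $1$, where $t_1=0$ and $t_j=2Km_j$ for $j\ge2$. It then applies $p_{M,K}(I-m_jW)$. The total charge is at most $qK$.

On $[0,1]$, the multiplier of stage $j$ is within $Z^{-3}$ of

$$\varphi_j(\lambda)=(1-\lambda)^{t_j}\max(1-m_j\lambda,0)^M,$$

and both equal $1$ at $0$. For $u=m_j\lambda\le1$, this is Lemma III.1. For $u>1$, we have $j\ge2$ and $|p_{M,K}(1-u)|\le(2u)^K\le e^{Ku}$, while $(1-\lambda)^{t_j}\le e^{-2Ku}$.

So the state after stage $j$ is within $2jZ^{-3}$ of $y^j=\varphi_j(W)\cdots\varphi_1(W)x^0$. Since $0\le\varphi_j(\lambda)\le e^{-S_j\lambda}$, the accuracy bound and (3) follow as before. For $j\ge2$, the free steps of stage $j$ have total length at most

$$t_j(1/S_{j-1}+2qZ^{-3})=O(1/\Lambda).$$

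By the triangle inequality, the travel is at most $\sqrt q+O(q/\Lambda)\le\rho$.

*Lower bound.* Let $R=n_c+1$, and let $F_t$ be the product of the first $t$ polynomials. Two agents at $\pm1$, joined by an edge of weight $\lambda/2$, show that for every $\lambda\in[1/\kappa,1]$,

$$\sum_t|F_{t+1}(\lambda)-F_t(\lambda)|\le\rho,\qquad |F_{\rm final}(\lambda)|\le\varepsilon. \tag{11}$$

We claim that if the free gains in the first $t$ moves sum to at most $\tau$, then

$$|F_t(\lambda)-1|\le204\rho\lambda R(R+\tau)\qquad(1/\kappa\le\lambda\le1). \tag{12}$$

Put $a=R/(R+\tau)$. By (11), we may assume that $\lambda R^2/a\le1/100$.

Write $F_t=F^{(1)}F^{(2)}$, where $F^{(2)}$ collects the free factors with $\gamma\le1/(2a)$. There are at most $2a\tau\le2R$ other free factors, so $\deg F^{(1)}\le3R$. On $[0,a]$,

$$1\ge F^{(2)}(z)\ge e^{-2\tau z}\ge(1-z/a)^{2R}.$$

The polynomial $H(z)=F^{(1)}(z)(1-z/a)^{2R}$ has degree at most $5R$ and $H(0)=1$. On $[\lambda,a]$ it satisfies $|H|\le|F_t|\le2\rho$.

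Markov's inequality [3] states that a polynomial $H$ of degree at most $s$ has $\max|H'|\le(2s^2/a)\max|H|$ on $[0,a]$. With $B=\max_{[0,a]}|H|$, it gives $B\le2\rho+50R^2\lambda B/a$, so $B\le4\rho$. A second application gives $|H(\lambda)-1|\le200\rho\lambda R^2/a$. Also,

$$|F_t(\lambda)-H(\lambda)|\le2\rho\big(1-(1-\lambda/a)^{2R}\big)\le4\rho R\lambda/a.$$

This proves (12).

Fix $\omega$ with $\sqrt Q(1-2/\omega)>\rho$ and $\omega>2$, and let $\varepsilon\le1/\omega$. Define

$$\mu_1=\tfrac12,\qquad \tau_j=\omega\rho/\mu_j,\qquad 1/\mu_{j+1}=204\rho\omega R(R+\tau_j).$$

By induction, $1/\mu_j=O(R^j)$ for $2\le j\le Q$. It therefore suffices to rule out $\kappa\ge1/\mu_Q$.

Suppose that $\kappa\ge1/\mu_Q$. Let $s_j$ be the first $t$ with $|F_t(\mu_j)|\le1/\omega$, and let $s_0=0$. Among the first $s_j$ moves, a free step of gain $\gamma$ changes $F_t(\mu_j)$ by at least $\gamma\mu_j/\omega$. By (11), these gains sum to at most $\tau_j$. By (12), $F_t(\mu_{j+1})\ge1-1/\omega$ for all $t\le s_j$ and $j<Q$. In particular, $s_{j+1}>s_j$.

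Take the hypercube $\{\pm1\}^Q$, with weight $\mu_j/2$ on the edges in direction $j$. Its nonzero eigenvalues are the nonempty subset sums of the $\mu_j$, and these lie in $[1/\kappa,1]$. The coordinate functions $\chi_j$ are orthonormal, $\pm1$-valued eigenvectors with eigenvalues $\mu_j$.

Start from $x^0=Q^{-1/2}\sum_j\chi_j$. Testing against $\chi_j$ shows that the travel between times $s_{j-1}$ and $s_j$ is at least $(1-2/\omega)/\sqrt Q$. The total exceeds $\rho$, a contradiction. □

## VI. Conclusion

We determined the worst-case trade-off among rounds, moves and distance travelled for consensus, up to polylogarithmic factors, in the model of Section II. For fixed $\rho>1$ with $\rho^2$ not an integer, travel $\rho$ costs $\kappa^{1/\lceil\rho^2\rceil}$ rounds, and the same law holds for memoryless polynomial strategies. With a fixed gain, rounds and moves trade at a constant product, so mixed strategies can be polynomially cheaper than both pure ones.

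The general lower bounds are proved on products with a path, and particular graphs may admit better strategies. The distance law is proved only for the quadratic consensus objective. Whether it extends to nonlinear edge potentials remains open.

## References

[1] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2(1):183–202, 2009.

[2] A. S. Berahas, R. Bollapragada, N. S. Keskar, and E. Wei. Balancing communication and computation in distributed optimization. arXiv:1709.02999, 2017.

[3] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[4] T. K. Carne. A transmutation formula for Markov chains. *Bulletin des Sciences Mathématiques*, 109:399–405, 1985.

[5] C. W. Gear and I. G. Kevrekidis. Projective methods for stiff differential equations: problems with gaps in their eigenvalue spectrum. *SIAM Journal on Scientific Computing*, 24(4):1091–1106, 2003.

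[6] O. Güler. New proximal point algorithms for convex minimization. *SIAM Journal on Optimization*, 2(4):649–664, 1992.

[7] C. Gupta, S. Balakrishnan, and A. Ramdas. Path length bounds for gradient descent and flow. *Journal of Machine Learning Research*, 22, 2021.

[8] E. Kokiopoulou and P. Frossard. Polynomial filtering for fast convergence in distributed consensus. arXiv:0802.3992, 2008.

[9] A. Li and M. Egerstedt. On the trade-off between communication and execution overhead for control of multi-agent systems. In *American Control Conference*, 2019.

[10] K. Liu. Terminal and periodic extrapolation in gradient descent. arXiv:2612.21818, 2026.

[11] A. Olshevsky. Linear time average consensus on fixed graphs and implications for decentralized optimization and multi-agent control. arXiv:1411.4186, 2014.

[12] A. Olshevsky and J. N. Tsitsiklis. A lower bound for distributed averaging algorithms. arXiv:1003.5941, 2010.

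[13] S. Sachdeva and N. K. Vishnoi. Faster algorithms via approximation theory. *Foundations and Trends in Theoretical Computer Science*, 9(2):125–210, 2014.

[14] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. In *International Conference on Machine Learning*, 2017.

[15] W. S. Wong and J. Baillieul. Control communication complexity of distributed actions. arXiv:1201.6527, 2012.

[16] D. Young. On Richardson's method for solving linear systems with positive definite matrices. *Journal of Mathematics and Physics*, 32:243–255, 1953.
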